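# SPRAT: A Parallel Incremental Algorithm with Cube-Root Synchronization for Pairwise Nonconvex Problems, and a Matching Lower Bound on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often $p$ threads must synchronize to minimize a sum of smooth, possibly nonconvex terms, each of which couples two blocks of variables, as in matrix factorization. Cost is measured in term evaluations and barriers. Stratified methods use $p$ barriers per pass over the data. We propose SPRAT (Shared Pivots with Recursive Aggregation of Terms), in which all threads update private copies of the same small random set of blocks. On every interaction graph of average degree $\Delta$, and for $p\le\Delta^{3/2}$, SPRAT finds an approximate stationary point with linear speedup over the minimax serial bound, using $O(p^{1/3})$ barriers per pass.

This exponent cannot be improved. Consider regular graphs of large degree with sufficient expansion, small tolerance, high block dimension, and large $p\le\Delta$. In this setting, the best speedup of any randomized algorithm with $O(K)$ barriers per pass is $\Theta(\min\{p,K^3\})$, even with derivatives of all orders. In the same setting, every conflict-free schedule has speedup $O(K)$, and threads that update only an $O(1/p)$ fraction of the blocks need $\Theta(\sqrt p)$ barriers per pass.

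## 1 Introduction

Many learning problems have one loss term per observation, and each term involves only a few parameters. Parallel incremental methods exploit this *partial separability* by giving the threads terms with no variable in common. Consider the toy problem
$$
\min_x\ \{f_{13}(x_1,x_3)+f_{14}(x_1,x_4)+f_{23}(x_2,x_3)+f_{24}(x_2,x_4)\}.
$$
Two threads can process $f_{13}$ and $f_{24}$, meet at a barrier, and continue with $f_{14}$ and $f_{23}$. For a large matrix and $p$ threads, this construction is called stratification, and it takes $p$ barriers per pass.

In their work on HAMSI, Kaya et al. [2015] ask a schedule to have few barriers and a balanced load. They end by calling for schemes that also provide cache locality and good coverage of the gradient. Behind these requests lies a question about all algorithms: how much synchronization does a given speedup require? We answer it for problems with pairwise terms.

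### 1.1 Problem Statement

Let $\mathcal G=(V,E)$ be a simple graph with $N$ vertices, $n$ edges and average degree $\Delta=2n/N\ge1$. We write $u\sim v$ for adjacency. Each vertex carries a block $x_v$ in a closed convex set $X_v\subseteq\mathbb R^m$. With $X=\prod_vX_v$, the problem is
$$
\min_{x\in X}\ f(x)=\sum_{uv\in E}f_{uv}(x_u,x_v). \tag{1}
$$
We write $|\cdot|$ for the Euclidean norm and make two assumptions.

- **A.1** The gradient of each term $f_{uv}$ is $L$-Lipschitz on $X_u\times X_v$.
- **A.2** The starting point $x^0\in X$ satisfies $f(x^0)-\inf_Xf\le D$.

To accommodate irregular data, put $w_v=\max\{1,\deg(v)/\Delta\}$ and
$$
\|x\|^2=\sum_vw_v|x_v|^2,\qquad \|g\|_*^2=\sum_v|g_v|^2/w_v .
$$
Let $\operatorname{crit}(x)$ be the minimum of $\|\nabla f(x)+\nu\|_*$ over all $\nu$ in the normal cone of $X$ at $x$. For an unconstrained problem on a regular graph, this is $|\nabla f(x)|$. An algorithm *solves* (1) if its output satisfies $\operatorname{crit}(x)\le\varepsilon$ with probability at least $2/3$. Define
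$$
P=\frac{\sqrt\Delta\,LD}{\varepsilon^2},
$$
and assume $P\ge1$. We shall see that the minimax serial cost is of order $nP$ evaluations, that is, $P$ passes.

The algorithm knows $\mathcal G$, $X$ and the constants above. An *evaluation* returns the value and gradient of one term at one point. Every thread can evaluate every term, and arithmetic is not counted.

The computation consists of rounds separated by *barriers*. In a round, each of $p$ threads makes at most $Q\le n$ adaptive evaluations. A thread knows its own results and everything obtained before the last barrier.

We also measure locality. At the start of a round, the algorithm *publishes* at most $N$ points of $X$; ours needs two. A block $v$ is *live* for a thread if, during the round, the thread uses a value of $x_v$ that is not block $v$ of a published point. Each thread may have at most $W\le N$ live blocks. The choice $W=N$ imposes no restriction. We put
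$$
q=\frac Qn,\qquad \psi=\min\Big\{\sqrt q,\ \frac WN\Big\},\qquad
\Phi=\frac1{pq}+\frac1{q^{1/4}}+\sqrt{\frac NW}. \tag{2}
$$
The three terms of $\Phi$ are the prices of limited total work, limited work between barriers, and locality.

### 1.2 A Motivating Example

**Example 1.1.** In matrix factorization, the vertices are the rows and columns of a data matrix $Y$, and the edges are its observed entries. The terms are
$$
f_{uv}(x_u,x_v)=(Y_{uv}-\langle x_u,x_v\rangle)^2 .
$$
Let $X_v$ be the ball of radius $r$ about the origin, or its nonnegative part. Then A.1 holds with $L=6r^2+2\max|Y_{uv}|$, and A.2 holds with $D=f(x^0)$. Our upper bound therefore applies to this problem, however irregular the observation pattern is. Our lower bound uses other terms and concerns the whole class (1).

### 1.3 Related Literature

Stratified stochastic gradient descent is due to Gemulla et al. [2011]. Kaya et al. [2015] combine coloring and balanced stratification with quadratic models, and study asymptotic convergence. Cyclades [Pan et al. 2016] reproduces a serial run exactly and uses order $\Delta$ batches per pass on a regular graph. We call an algorithm *conflict-free* if, in each round, terms evaluated by different threads share no block. Stratification, valid colorings and Cyclades all have this property. Hogwild [Niu et al. 2011] communicates continually through shared memory, so it lies outside our model.

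Recursive gradient estimators [Nguyen et al. 2017; Fang et al. 2018; Li et al. 2021] give the serial bound $O(nP)$. Their minibatch versions take one step per barrier, which amounts to $\sqrt\Delta$ barriers per pass. Murata and Suzuki [2021] and Patel et al. [2022] nest a local recursion inside a global one, and we borrow this arrangement. Their round bounds contain a term proportional to $Q^{-1/2}$. With the mean-squared smoothness constant of (1), this term is $Pq^{-1/2}$, which leads to $p$ barriers per pass at linear speedup. The best bound that we can extract from earlier work is thus $\min\{p,\sqrt\Delta\}$.

Our inner loop is closest to the virtual particle method of Das and Nagaraj [2023] for sampling, in which a small common batch drives all particles. Related ideas include the unrolling of coordinate steps for least squares [Devarakonda et al. 2016], round compression by vertex sampling [Czumaj et al. 2018], and repartitioning for pairwise losses [Vogel et al. 2019].

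The model of rounds follows Woodworth et al. [2018]. Its minimax complexity for unstructured stochastic convex problems was determined, up to logarithms, by Woodworth et al. [2021]. Our hard instance builds on the chains of Carmon et al. [2020] and on the *dense weak hiding* of Peng et al. [2026], who settle the serial complexity of nonconvex finite sums. The biased sign vectors, the radial map and the flat gate are taken from their construction. What we add is to lock the information about each vertex behind the progress of its neighbors. A thread can then run ahead only by evaluating a dense subgraph.

Our results, all under A.1 and A.2, are the following.

- On every graph, SPRAT solves (1) in $O(P\Phi)$ rounds when $Q\ge n/\Delta^2$ and $W\ge\min\{N,4N/p+2\}$ (Theorem 3.2). For $p\le\Delta^{3/2}$, this reduces the barriers per pass at linear speedup from $\min\{p,\sqrt\Delta\}$ to $O(p^{1/3})$.
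- On sufficiently expanding regular graphs, with $\Delta$, $P$ and $m$ large and $\psi\ge1/\Delta$, every randomized algorithm needs $\Omega(P\Phi)$ rounds (Theorem 4.5). Thus all three terms in (2) are necessary, with no logarithmic gap.
- On such graphs, for large $p\le\Delta$, conflict-free algorithms need $\Omega(p)$ barriers per pass for linear speedup (Corollary 5.1). They lose a factor $p^{2/3}$, whatever curvature information they use.

## 2 Proposed Algorithm: SPRAT

Threads usually have to communicate because every block influences its neighbors at every step. We let only one random block, the *pivot*, exert influence at each step. Over a sequence of steps, the trajectory of a block then depends only on its own data and on the pivots. Any thread that simulates the pivots can compute that trajectory.

### 2.1 SPRAT

The algorithm maintains a point $x_t$ and an estimate $g_t$ of the whole gradient. A step minimizes a separable quadratic model:
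$$
x_t=\arg\min_{z\in X}\ \langle g_{t-1},z-x_{t-1}\rangle+\Lambda\|z-x_{t-1}\|^2. \tag{3}
$$
A uniformly random pivot $u=u_t$ then corrects the estimates of its neighbors:
$$
g_{t,v}=g_{t-1,v}+
\begin{cases}
N\big(\nabla_vf_{uv}(x_t)-\nabla_vf_{uv}(x_{t-1})\big),&v\sim u,\\
0,&\text{otherwise.}
\end{cases} \tag{4}
$$
The pivot's own estimate is not corrected. This asymmetry is what permits parallel execution. The parameters are
$$
\sigma=\min\{\psi,pq\},\qquad s=1+\Big\lfloor\frac{N\sigma}4\Big\rfloor,\qquad R=\Big\lceil\frac1{pq}\Big\rceil,\qquad
\Lambda^2=\Delta L^2\Big(Ns+\frac{s^2}{(pq)^2}\Big). \tag{5}
$$
A *stage* consists of $s$ steps, and an *epoch* consists of $R$ stages.

**Algorithm 1 (SPRAT).** The input is $x^0$ and a number $M$ of stages, divisible by $R$. Set $y=x^0$. For $k=0,\dots,M-1$:

1. If $R$ divides $k$, set $\bar g=\nabla f(y)$. Otherwise draw edges $e_1,\dots,e_{pQ}$ independently and uniformly, and set
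$$\bar g\leftarrow\bar g+\frac n{pQ}\sum_{i=1}^{pQ}\big(\nabla f_{e_i}(y)-\nabla f_{e_i}(y^-)\big).$$
2. Set $x_0=y$ and $g_0=\bar g$. Draw pivots $u_1,\dots,u_{s-1}$ independently and uniformly from $V$.
3. For $t=1,\dots,s$, apply (3), and apply (4) if $t<s$.
4. Set $y^-=y$ and then $y=x_s$.

Return a uniformly random one of the $Ms$ points computed by (3).

### 2.2 Convergence

The analysis uses two lemmas. The first converts the smoothness of the terms into estimates for their sum. The second bounds the gradient errors by the lengths of the steps. All proofs are collected in Appendix A.

**Lemma 2.1.** *Under A.1, for all $x,y\in X$,*
$$
\sum_{e\in E}|\nabla f_e(x)-\nabla f_e(y)|^2\le\Delta L^2\|x-y\|^2,\qquad
\|\nabla f(x)-\nabla f(y)\|_*\le\Delta L\|x-y\|.
$$

**Lemma 2.2.** *Under A.1, with both sums taken over the stages of one epoch and over $0\le t<s$,*
$$
\sum\mathbb E\|g_t-\nabla f(x_t)\|_*^2\le\Lambda^2\sum\mathbb E\|x_{t+1}-x_t\|^2 .
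$$

**Theorem 2.3.** *Under A.1 and A.2, the output $\hat x$ of Algorithm 1 satisfies*
$$
\mathbb E\operatorname{crit}(\hat x)^2\le\frac{32\Lambda D}{Ms}\le\frac{96\sqrt\Delta\,LD\,\Phi}{M}.
$$

## 3 Partitioning and Parallelization

Step 1 evaluates terms only at $y$ and $y^-$. We publish these two points and divide the evaluations evenly among the threads.

For Step 3, the pivots are drawn in advance. Let $U$ be the set of pivots, and put
$$
l_v=|\{t:u_t\sim v\}|,\qquad l=\sum_vl_v .
$$
We partition $V$ by a greedy interval rule, similar to the balanced stratification of Kaya et al. [2015]. Give vertex $v$ the weight $1/N+l_v/l$, where $0/0=0$. Scan the vertices in their storage order, and close the current interval as soon as its weight reaches $2/p$. The total weight is at most 2, so this produces at most $p$ intervals $V_1,V_2,\dots$.

Thread $i$ applies (3) and (4) to private copies of the blocks in $V_i\cup U$. It reports the results for $V_i$.

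**Lemma 3.1.** *Suppose that $Q\ge n/\Delta^2$ and $W\ge\min\{N,4N/p+2\}$. Then the threads reproduce Step 3 exactly, without communication. Each has at most $W$ live blocks. The largest number of evaluations made by a thread has expectation at most $4Q$.*

A stage that needs more than $Q$ evaluations on some thread simply occupies several rounds.

**Theorem 3.2.** *Assume A.1, A.2, $n/\Delta^2\le Q\le n$ and $W\ge\min\{N,4N/p+2\}$. On every graph, SPRAT solves (1) in $O(P\Phi)$ rounds, where the constant is absolute.*

The exponent has a simple explanation. If a fraction $\psi$ of the vertices are pivots, a stage makes the progress of $\sqrt\psi$ passes. The redundant work lies on edges between pivots, and there are only about $\psi^2n$ of these. Linear speedup allows each thread $\sqrt\psi\,n/p$ evaluations per stage. Equating the last two quantities gives $\psi=p^{-2/3}$, and hence $p^{1/3}$ barriers per pass.

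Formally, let $p\le\Delta^{3/2}$, $W=N$ and $Q=\lceil np^{-4/3}\rceil$. Theorem 3.2 then gives $O(Pp^{1/3})$ rounds and $O(nP/p)$ evaluations per thread.

## 4 A Matching Lower Bound

In this section and the next, $X_v=\mathbb R^m$ and $x^0=0$. An evaluation may return the derivatives of all orders.

Some connectivity is needed, since disjoint components can be treated separately. Let $e(Y,Z)$ be the number of adjacent ordered pairs in $Y\times Z$.

- **A.3** The graph is $\Delta$-regular, and for all $Y,Z\subseteq V$,
$$e(Y,Z)\le\frac{2\Delta|Y||Z|}N+\lambda\sqrt{|Y||Z|}.$$

The complete bipartite graph $K_{\Delta,\Delta}$ satisfies A.3 with $\lambda=0$. By the expander mixing lemma, a connected regular graph satisfies it if all eigenvalues other than $\pm\Delta$ have modulus at most $\lambda$. For every $\Delta\ge3$, there are arbitrarily large bipartite graphs of this kind with $\lambda=2\sqrt{\Delta-1}$ [Marcus et al. 2015].

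### 4.1 The Hard Instance

Fix $\alpha>0$, and put $h=\lceil1/(2\alpha)\rceil$ and $\varphi_0=10^{-14}$. We make no attempt to optimize constants. Suppose that $\varphi$ satisfies
$$
1/\Delta\le\varphi\le\varphi_0,\qquad\lambda\le\Delta\varphi\,p^{-\alpha}. \tag{6}
$$
Set $b=\lceil16\Delta\varphi\rceil$ and $\beta=1/(40\sqrt b)$. Then
$$
b\le17\Delta\varphi\le\Delta,\qquad\beta\sqrt\Delta\ge\frac1{40\sqrt{17\varphi}}\ge18\cdot2048. \tag{7}
$$

Each block has $T$ *levels*: $x_v=(x_{v,1},\dots,x_{v,T})$ with $x_{v,j}\in\mathbb R^d$. For each $v$ and $j$, draw an independent uniform *secret* $z_{v,j}\in\{\pm d^{-1/2}\}^d$. For each neighbor $u$ of $v$, form a *share* $a_{uv,j}$ by flipping each coordinate of $z_{v,j}$ independently with probability $(1-\beta)/2$. We call $u$ the *source* of this share.

Put $\xi_{uv,j}=a_{uv,j}-\beta z_{v,j}$. Let $\mathcal E$ be the event that, for every $(v,j)$, the matrix with columns $(\xi_{uv,j})_{u\sim v}$ has operator norm at most 2.

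Let $\rho(y)=y/\sqrt{1+|y|^2}$. Fix a smooth function $\chi$ with $0\le\chi'\le8$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Define
$$
c_{v,j}=\langle z_{v,j},\rho(x_{v,j})\rangle,\qquad\chi_{v,j}=\chi(c_{v,j}),\qquad\chi_{v,0}=1 .
$$
The terms are $f_{uv}=f_{u\to v}+f_{v\to u}$, where
$$
f_{u\to v}=\sum_{j=1}^T\Big[-\chi_{u,j-1}\big(\langle a_{uv,j},\rho(x_{v,j})\rangle+\beta\big)+\frac\beta{128}|x_{v,j}|^2\Big]. \tag{8}
$$
Thus a share at level $j$ becomes visible only when its source has aligned with its own secret at level $j-1$. The first lemma shows that the gradient stays large until most vertices reach the last level.

**Lemma 4.1.** *The terms are smooth, and their gradients are $L_0$-Lipschitz for an absolute constant $L_0$. On $\mathcal E$, we have $f(0)-\inf f\le3\beta\Delta NT$. Also on $\mathcal E$, if more than $N/8$ vertices satisfy $c_{v,T}\le1/2$, then*
$$|\nabla f(x)|\ge\beta\Delta\sqrt N/2048 .$$

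### 4.2 Progress in One Round

We track information through a *censored run* of the algorithm. A *view* is a collection of shares and secrets together with their values. A pair $(v,j)$ is *exposed* in a view if the view contains $z_{v,j}$. Pairs $(v,0)$ are always exposed.

The *common view* is initially empty, and each thread begins a round with a copy of it. When a thread evaluates a term involving $x_u$, call $(u,j)$ *usable* if either

- it is exposed in the common view, or
- it is exposed in the thread's view, and the value $x_u$ is unpublished.

To answer an evaluation of $f_{uv}$, we delete from (8) each product containing $\chi_{u,j-1}$ for which $(u,j-1)$ is not usable. We treat $f_{v\to u}$ in the same way and answer according to the remaining function. The shares in that function are added to the thread's view. Then every secret with at least $b$ shares in the view is added.

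At a barrier, the common view becomes the union of all views. Again, every secret with at least $b$ shares is added.

**Lemma 4.2.** *Suppose that the numbers of rounds and evaluations are bounded independently of $d$. With probability tending to one as $d\to\infty$, uniformly over algorithms, the following hold: $\mathcal E$ occurs, the true and censored runs coincide, and the output satisfies $c_{v,T}<1/4$ whenever $(v,T)$ is not exposed in the final common view.*

Call an algorithm *$\varphi$-limited* if, in each round, each thread evaluates at most $\varphi^2n$ distinct terms or has at most $\varphi N$ live blocks. Its total number of evaluations may have any bound that is independent of $m$. Put $\zeta=bN/(8\Delta)$.

**Lemma 4.3.** *Consider the censored run of a $\varphi$-limited algorithm, and let $1\le J\le T-h-2$. Suppose that at most $\zeta$ vertices are exposed at level $J$ in the common view before a round. Then at most $\zeta$ vertices are exposed at level $J+h+2$ in the common view after it.*

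### 4.3 The Bound

The three lemmas combine as follows.

**Proposition 4.4.** *Assume A.3 and (6). Suppose that a $\varphi$-limited algorithm solves, in $B$ rounds, all instances satisfying A.1 and A.2 in a sufficiently large dimension $m$. Then*
$$(h+2)B+1\ge c_1P/\sqrt\varphi,$$
*where $c_1>0$ is absolute.*

**Theorem 4.5.** *For every $\alpha>0$, there are $c,C>0$ with the following property. Assume A.3 and*
$$
\Delta\ge C,\qquad P\ge C,\qquad\psi\ge1/\Delta,\qquad\lambda\le\varphi_0\Delta\psi\,p^{-\alpha}.
$$
*Suppose that a randomized algorithm with limits $Q$ and $W$ solves, in $B$ rounds, all instances satisfying A.1 and A.2 in a sufficiently large dimension $m$. Then:*

1. *it makes at least $cnP$ evaluations in the worst case;*
2. *$B\ge cP\Phi$;*
3. *if it is conflict-free, then $B\ge cP/\sqrt q$.*

Where the hypotheses of Theorems 3.2 and 4.5 both hold, the minimax number of rounds is therefore
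$$
\Theta\left(\frac{\sqrt\Delta\,LD}{\varepsilon^2}\left[\frac n{pQ}+\Big(\frac nQ\Big)^{1/4}+\Big(\frac NW\Big)^{1/2}\right]\right).
$$
The case $p=1$, $Q=n$, $W=N$ gives the serial cost $\Theta(nP)$.

## 5 Efficiency of Parallelization

We now allow rounds of unequal and adaptively chosen lengths. The *time* of a run is the sum, over its rounds, of the largest number of evaluations made by a thread. If an algorithm solves (1) within time $\tau$ and $B$ rounds, we say that it has *speedup* $nP/\tau$ and uses $B/P$ *barriers per pass*. Both quantities refer to the optimal serial method, so wasted passes cannot improve them.

**Corollary 5.1.** *Fix $\alpha>0$. Assume A.3 with $\lambda\le\varphi_0\Delta p^{-1-\alpha}$. Let $C\le p\le\Delta$ and $P\ge C$ for a sufficiently large $C=C(\alpha)$. For the class defined by A.1 and A.2, with $m$ unrestricted, the following hold for $K\ge1$. The constants depend only on $\alpha$.*

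1. *Every algorithm with at most $K$ barriers per pass has speedup $O(\min\{p,K^3\})$. SPRAT attains this order with $O(K)$ barriers per pass.*
2. *If $W=\lceil4N/p\rceil+2$, every algorithm needs $\Omega(\sqrt p)$ barriers per pass. SPRAT attains this order with speedup $\Theta(p)$.*
3. *Every conflict-free algorithm with at most $K$ barriers per pass has speedup $O(\min\{p,K\})$.*

For complete bipartite graphs, the condition on $\lambda$ always holds. For Ramanujan graphs, it holds when $p^{1+\alpha}\le\varphi_0\sqrt\Delta/2$.

| Class of algorithms | Barriers per pass for speedup $\Theta(p)$ |
|---|---|
| Conflict-free | $\Omega(p)$ |
| $\lceil4N/p\rceil+2$ live blocks per thread | $\Theta(p^{1/2})$ |
| Unrestricted | $\Theta(p^{1/3})$ |

*Table 1. The cost of linear speedup under the hypotheses of Corollary 5.1.*

The second row gives a precise version of the combination sought by Kaya et al. [2015]. Every step uses an estimate of the entire gradient, the load is balanced, and each thread updates only $O(N/p)$ blocks. Under the hypotheses of the corollary, no algorithm with the same limit on live blocks synchronizes less often by more than a constant factor.

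## 6 Conclusion and Future Work

For smooth pairwise problems on sufficiently good expanders, $K$ barriers per pass can support order $K^3$ threads and no more. Conflict-free schedules can support only $O(K)$ threads. SPRAT obtains the gain by repeating a small part of the computation on every thread.

Several questions remain. Update (4) uses the fact that a term has only two blocks, and we do not know the correct exponent for tensors. The hard instance is nonconvex and high-dimensional, so convex terms or a fixed rank may allow fewer barriers. Finally, our results count evaluations and barriers. Whether the savings appear in wall-clock time is a matter for experiments, which we have not carried out.

## A Omitted Proofs

### Proof of Lemma 2.1

Since $\deg(v)\le\Delta w_v$, Assumption A.1 gives
$$
\sum_e|\nabla f_e(x)-\nabla f_e(y)|^2\le L^2\sum_v\deg(v)|x_v-y_v|^2\le\Delta L^2\|x-y\|^2 .
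$$
By the Cauchy–Schwarz inequality and this bound,
$$
\|\nabla f(x)-\nabla f(y)\|_*^2\le\sum_v\frac{\deg(v)}{w_v}\sum_{e\ni v}|\nabla_vf_e(x)-\nabla_vf_e(y)|^2\le\Delta^2L^2\|x-y\|^2 .\qquad\square
$$

### Proof of Lemma 2.2

Number the stages of the epoch by $k=0,\dots,R-1$. In stage $k$, put
$$
\eta_{k,t}=g_t-\nabla f(x_t),\qquad\kappa_k=\sum_{t<s}\mathbb E\|x_{t+1}-x_t\|^2,
$$
and let $\kappa=\sum_k\kappa_k$.

Condition on all random choices preceding $u_t$. These determine $x_{t-1}$ and $x_t$. The increment in (4) then has mean $\nabla f(x_t)-\nabla f(x_{t-1})$. Since $w_v\ge1$, its second moment in the norm $\|\cdot\|_*$ is at most
$$
N\sum_u\sum_{v\sim u}|\nabla_vf_{uv}(x_t)-\nabla_vf_{uv}(x_{t-1})|^2\le N\Delta L^2\|x_t-x_{t-1}\|^2 .
$$
Hence $\eta_{k,t}$ is a martingale in $t$, and
$$
\mathbb E\|\eta_{k,t}\|_*^2\le\mathbb E\|\eta_{k,0}\|_*^2+N\Delta L^2\kappa_k .
$$

Likewise, the increment in Step 1 has conditional mean $\nabla f(y)-\nabla f(y^-)$. By Lemma 2.1, its conditional variance is at most $\Delta L^2\|y-y^-\|^2/(pq)$. After stage $k$, we have $\mathbb E\|y-y^-\|^2\le s\kappa_k$. Since $\eta_{0,0}=0$,
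$$
\mathbb E\|\eta_{k,0}\|_*^2\le\frac{\Delta L^2s\kappa}{pq}\qquad(1\le k<R).
$$
Summing over $k$ and $t$, and using $R-1\le1/(pq)$, gives
$$
\sum_{k,t}\mathbb E\|\eta_{k,t}\|_*^2\le\Delta L^2\Big(Ns+\frac{(R-1)s^2}{pq}\Big)\kappa\le\Lambda^2\kappa .\qquad\square
$$

### Proof of Theorem 2.3

Write $\delta=x_{t+1}-x_t$ and $\eta=g_t-\nabla f(x_t)$. By (3), the vector with blocks $-g_{t,v}-2\Lambda w_v\delta_v$ lies in the normal cone at $x_{t+1}$. Also $\Lambda\ge\Delta L$, because $N\ge\Delta$. With Lemma 2.1, these facts give
$$
\langle g_t,\delta\rangle\le-2\Lambda\|\delta\|^2,\qquad\operatorname{crit}(x_{t+1})\le\|\eta\|_*+3\Lambda\|\delta\|. \tag{9}
$$
Smoothness and Young's inequality now yield
$$
f(x_{t+1})-f(x_t)\le\langle g_t,\delta\rangle-\langle\eta,\delta\rangle+\frac\Lambda2\|\delta\|^2\le-\Lambda\|\delta\|^2+\frac{\|\eta\|_*^2}{2\Lambda}.
$$
Sum over all steps, take expectations, and apply Lemma 2.2 and A.2. This gives $\sum\mathbb E\|\delta\|^2\le2D/\Lambda$. By (9), Minkowski's inequality and Lemma 2.2,
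$$
\sum\mathbb E\operatorname{crit}(x_{t+1})^2\le16\Lambda^2\sum\mathbb E\|\delta\|^2\le32\Lambda D .
$$
Dividing by $Ms$ proves the first inequality.

For the second, observe that $\sigma^{-1/2}\le\Phi$. This is immediate if $\sigma=\psi$. Otherwise $\sigma=pq\le1$, so $\sigma^{-1/2}\le1/(pq)$. Since $N/s\le4/\sigma$, we obtain
$$
\frac\Lambda s\le L\sqrt\Delta\Big(2\sigma^{-1/2}+\frac1{pq}\Big)\le3L\sqrt\Delta\,\Phi .\qquad\square
$$

### Proof of Lemma 3.1

Update (3) acts separately on each block. Update (4) at $v$ uses only the blocks $v$ and $u_t\in U$. By induction on $t$, thread $i$ computes the serial values on $V_i\cup U$.

An interval without its last vertex has weight less than $2/p$. Since $l_v\le s-1$,
$$
|V_i|\le\frac{2N}p+1,\qquad\sum_{v\in V_i}l_v\le\frac{2l}p+s-1 .
$$
Also $|U|\le s-1\le W/4$. Thus $|V_i\cup U|\le W$ when $W\ge4N/p+2$, and the same is trivial when $W=N$.

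Let $l'$ be the number of ordered pairs $(t,t')$ with $u_t\sim u_{t'}$. Then $\sum_{v\in U}l_v\le l'$. Each difference in (4) costs two evaluations, so every thread makes at most $2(l'+2l/p+s-1)$ evaluations. By (5) and $\Delta\sqrt q\ge1$,
$$
\mathbb El'\le(s-1)^2\frac{2n}{N^2}\le\frac Q8,\qquad
\mathbb El=(s-1)\Delta\le\frac{pQ}2,\qquad
s-1\le\frac{N\sqrt q}4\le\frac Q2 .
$$
The common bound therefore has expectation at most $13Q/4$. $\square$

### Proof of Theorem 3.2

Let $M$ be the least multiple of $R$ that is at least $576P\Phi$. Since $R\le\Phi$ and $P\ge1$, we have $M\le577P\Phi$. By Theorem 2.3 and Markov's inequality, $\operatorname{crit}(\hat x)>\varepsilon$ has probability at most $1/6$.

A full gradient takes $R$ rounds and is computed once per epoch. Every other execution of Step 1 takes two rounds, one for each of its two points. By Lemma 3.1, Step 3 takes at most five rounds in expectation. The expected total is thus at most $8M$. Stopping after $48M$ rounds adds at most $1/6$ to the failure probability. $\square$

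### An Expansion Estimate

For $0<k\le\Delta$, let $\Gamma_k(Z)$ be the set of vertices with at least $k/2$ neighbors in $Z$. Under A.3,
$$
|Z|\le\frac{kN}{8\Delta}\quad\Longrightarrow\quad|\Gamma_k(Z)|\le\Big(\frac{4\lambda}k\Big)^2|Z| . \tag{10}
$$
Indeed, for $Y=\Gamma_k(Z)$ we have $k|Y|/2\le e(Y,Z)\le k|Y|/4+\lambda\sqrt{|Y||Z|}$. Rearranging gives (10).

### Proof of Lemma 4.1

The summands in (8) depend on disjoint pairs of variables $(x_{u,j-1},x_{v,j})$. Shares and secrets are unit vectors. The maps $\rho$ and $\chi$, together with their first two derivatives, are bounded independently of $d$. The Hessian of (8) is therefore block diagonal with uniformly bounded blocks. This proves the first claim.

Put $\pi_{v,j}=\Delta^{-1}\sum_{u\sim v}\chi_{u,j-1}\in[0,1]$. Then $f=\beta\Delta F+\Xi$, where
$$
F=\sum_{v,j}\Big[-\pi_{v,j}(c_{v,j}+1)+\frac{|x_{v,j}|^2}{128}\Big],\qquad
\Xi=-\sum_{v,j}\Big\langle\sum_{u\sim v}\chi_{u,j-1}\xi_{uv,j},\ \rho(x_{v,j})\Big\rangle .
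$$
On $\mathcal E$, each inner sum in $\Xi$ has norm at most $2\sqrt\Delta$, which is at most $\beta\Delta$ by (7). Since $F\ge-2NT$ and $f(0)\le0$, the bound on $f(0)-\inf f$ follows.

*Choice of a level.* Let $C_j=\{v:c_{v,j}\le1/2\}$ and $C_0=\emptyset$. Take the first $j$ with $|C_j|>N/8$. A vertex with $\pi_{v,j}<1/2$ belongs to $\Gamma_\Delta(C_{j-1})$. Since $\lambda\le\Delta/8$, estimate (10) shows that there are at most $N/16$ such vertices. Hence at least $N/16$ vertices satisfy both $c_{v,j}\le1/2$ and $\pi_{v,j}\ge1/2$.

*The gradient of $F$.* Fix such a vertex. Write $z=z_{v,j}$, $c=c_{v,j}$, $\omega=\rho(x_{v,j})$ and $r=\sqrt{1+|x_{v,j}|^2}$. Then $|\omega|^2=1-r^{-2}$, and the Jacobian of $\rho$ is $(I-\omega\omega^\top)/r$. Therefore
$$
\nabla_{v,j}F=-\frac Ar(z-c\omega)+\frac{r\omega}{64},\qquad
A=\pi_{v,j}+\frac{\chi'(c)}\Delta\sum_{u\sim v}(c_{u,j+1}+1)\ge\frac12 .
$$
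The last sum is absent when $j=T$. Taking the inner product with $\omega-z$ gives
$$
\langle\nabla_{v,j}F,\omega-z\rangle=\frac Ar\Big(1-c^2-\frac c{r^2}\Big)+\frac{r-1/r-rc}{64}.
$$
If $0\le c\le1/2$, the expression in parentheses is at least $1/4$. If $c<0$, it is at least $1-|\omega|^2=r^{-2}$. The right-hand side is thus at least
$$
\frac1{8r^3}+\frac{r/2-1/r}{64}\ge\frac1{128},
$$
as one checks separately for $1\le r\le2$ and for $r\ge2$. Since $|\omega-z|\le2$, we get $|\nabla_{v,j}F|\ge1/256$. Consequently, the level-$j$ part of $\nabla F$ has norm at least $\sqrt N/1024$.

*The gradient of $\Xi$.* We have
$$
|\nabla_{v,j}\Xi|\le2\sqrt\Delta+8\Big|\sum_{u\sim v}\langle\xi_{vu,j+1},\rho(x_{u,j+1})\rangle\Big| ,
$$
where the sum is again absent when $j=T$. By the Cauchy–Schwarz inequality and $\mathcal E$,
$$
\sum_v\Big|\sum_{u\sim v}\langle\xi_{vu,j+1},\rho(x_{u,j+1})\rangle\Big|^2
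\le\Delta\sum_u\sum_{v\sim u}\langle\xi_{vu,j+1},\rho(x_{u,j+1})\rangle^2\le4\Delta N .
$$
The level-$j$ part of $\nabla\Xi$ therefore has norm at most $18\sqrt{\Delta N}$. By (7), this is at most $\beta\Delta\sqrt N/2048$. Subtracting it from $\beta\Delta\sqrt N/1024$ completes the proof. $\square$

### Proof of Lemma 4.2

By the law of large numbers, each Gram matrix of $(\xi_{uv,j})_{u\sim v}$ converges in probability to $(1-\beta^2)I$ as $d\to\infty$. Hence $\Pr(\mathcal E)\to1$.

Fix the random seed of the algorithm. We may assume that the algorithm respects its limits whatever answers it receives. In the censored run, consider a moment at which a block value $x_v$ is chosen. If the value is published or returned, consider the common view. If it is used in an evaluation, consider the view of that thread.

In both cases, the view is obtained by inspecting shares and secrets one after another. Each inspection is determined by the values already seen, and so is the choice of $v$ and $x_v$. Conditional on this history, the distribution of the instance is therefore its prior, conditioned on the values in the view.

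Suppose that $(v,j)$ is not exposed. Then the view contains $k<b$ of its shares; let $\bar a$ be their sum. By Bayes' rule, the coordinates of $z_{v,j}$ are conditionally independent, with means
$$
\mu_i=d^{-1/2}\tanh\big(\sqrt d\,\bar a_i\operatorname{artanh}\beta\big).
$$
Since $|\rho|\le1$, Hoeffding's inequality gives
$$
\Pr\big(\langle z_{v,j}-\mu,\rho(x_{v,j})\rangle\ge1/8\ \big|\ \text{history}\big)\le e^{-d/128}.
$$
The number of moments, blocks and levels is bounded independently of $d$. So, with probability tending to one, $\mathcal E$ holds and none of these deviations occurs. On $\mathcal E$,
$$
|\mu|\le2\beta|\bar a|\le2\beta\big(\beta k+2\sqrt k\big)\le\frac1{800}+\frac1{10}<\frac18 .
$$
Hence $c_{v,j}<1/4$ for every pair that is unexposed at the moment its block value is chosen.

Now consider a pair $(u,j)$ that is not usable in some evaluation. Either $x_u$ is published and the pair is unexposed in the common view, or the pair is unexposed in the thread's view. In both cases $c_{u,j}<1/4$, so the deleted product vanishes in a neighborhood of the evaluation point. The true and censored answers thus agree, including all derivatives. By induction over the evaluations, the two runs coincide. $\square$

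### Proof of Lemma 4.3

Write $\Gamma=\Gamma_b$ and $\gamma=(4\lambda/b)^2$. By (6), we have $\gamma\le p^{-2\alpha}/16$, and hence $\gamma^h\le1/p$. By (10), $|\Gamma(Z)|\le\gamma|Z|$ whenever $|Z|\le\zeta$. Note also that $\varphi N\le\zeta/2$.

Let $A_j$ be the set of vertices exposed at level $j$ in the common view before the round. Fix a thread, and let $Y_j$ be the corresponding set in its view at the end of the round. In every view, the source of a level-$j$ share is exposed at level $j-1$. Therefore
$$
A_j\subseteq\Gamma(A_{j-1}),\qquad Y_j\subseteq\Gamma(Y_{j-1}). \tag{11}
$$

Let $H$ be the set of vertices incident to at least $b/2$ distinct terms that this thread evaluates in this round. A vertex in $Y_{J+1}$ has at least $b$ shares at level $J+1$ in the thread's view. Each of them either was in the common view, and so has its source in $A_J$, or lies on a term that the thread evaluated. Hence $Y_{J+1}\subseteq\Gamma(A_J)\cup H$.

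By the definition of usable pairs, the source of every level-$(J+2)$ share in the thread's view belongs to $A_{J+1}$ or is a live member of $Y_{J+1}$. All these sources therefore lie in
$$
Z=\Gamma(A_J)\cup\{v\in H:v\text{ is live}\}.
$$
If the thread evaluates at most $\varphi^2n$ distinct terms, then $|H|\le4\varphi^2n/b\le\varphi N$. Otherwise it has at most $\varphi N$ live blocks. In both cases,
$$
|Z|\le\gamma\zeta+\varphi N\le\zeta .
$$

It follows that $|Y_{J+2}|\le|\Gamma(Z)|\le\gamma\zeta$. Iterating (11) gives
$$
|Y_{J+h+1}|\le\gamma^h\zeta\le\zeta/p .
$$
Let $Y$ be the union of the sets $Y_{J+h+1}$ over all $p$ threads, so that $|Y|\le\zeta$. After the barrier, every share at level $J+h+2$ in the common view has its source in $Y$. The vertices exposed at that level thus lie in $\Gamma(Y)$, which has at most $\zeta$ elements. $\square$

### Proof of Proposition 4.4

Take $T=(h+2)B+1$ and $d$ large. If $m>Td$, leave the extra coordinates unused. Initially no vertex is exposed at level 1. By Lemma 4.3, at most $\zeta\le N/8$ vertices are exposed at level $T$ after $B$ rounds.

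Put $\varepsilon_0=\beta\Delta\sqrt N/4096$. By Lemmas 4.1 and 4.2, with probability at least $0.9$, the event $\mathcal E$ holds and the output has gradient norm at least $2\varepsilon_0$.

We apply this conclusion to the algorithm when it is run on the rescaled terms
$$
\hat f_e(x)=\frac{\varepsilon\theta}{\varepsilon_0}f_e(x/\theta),\qquad\theta=\frac{L_0\varepsilon}{L\varepsilon_0}.
$$
These terms satisfy A.1, and their gradients are scaled by $\varepsilon/\varepsilon_0$. By averaging, there is an instance in $\mathcal E$ on which the algorithm fails with probability at least $0.9$. This instance must violate A.2. Lemma 4.1 then gives
$$
D<\frac{L_0\varepsilon^2}{L\varepsilon_0^2}\,3\beta\Delta NT=\frac{3\cdot4096^2L_0\,\varepsilon^2T}{L\beta\Delta}.
$$
Thus $T$ exceeds an absolute constant times $\beta\sqrt\Delta\,P$. The claim follows from (7). $\square$

### Proof of Theorem 4.5

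Below, $c$ denotes positive constants that depend only on $\alpha$. Additive constants are absorbed by taking $P\ge C$. We also take $C\ge2/\varphi_0$. Since $n\ge\Delta^2/2$, the integer $Q_0=\lfloor\varphi_0^2n\rfloor$ is at least $\varphi_0^2n/2$. Condition (6) holds for $\varphi=\varphi_0$, both with $p$ threads and with one thread.

*Part 1.* Suppose that the algorithm makes at most $I$ evaluations. A single thread can simulate it in at most $1+I/Q_0$ rounds of $Q_0$ evaluations. This simulation is $\varphi_0$-limited, so Proposition 4.4 gives $I\ge cnP$.

*Part 2.* Taking $I=pQB$ gives $B\ge cP/(pq)$. It remains to show that $B\ge cP/\sqrt\psi$.

If $\psi\le\varphi_0$, the algorithm is $\psi$-limited, and Proposition 4.4 applies with $\varphi=\psi$. Otherwise, cut each round into at most $1+2/\varphi_0^2$ rounds with at most $Q_0$ evaluations per thread. Proposition 4.4 with $\varphi=\varphi_0$ gives $B\ge cP$. This suffices because $\psi>\varphi_0$.

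*Part 3.* In a conflict-free round, the threads touch disjoint vertex sets $Z_1,\dots,Z_p$. By A.3, the number of distinct terms evaluated in the round is at most
$$
\sum_i\min\Big\{Q,\ \frac{\Delta|Z_i|^2}N+\frac{\lambda|Z_i|}2\Big\}
\le\sum_i|Z_i|\Big(\sqrt{\frac{Q\Delta}N}+\frac\lambda2\Big)
\le n\Big(\sqrt{2q}+\frac\lambda\Delta\Big)\le3n\sqrt q .
$$
The last step uses $\lambda/\Delta\le\psi\le\sqrt q$.

If $3\sqrt q\le\varphi_0^2$, a single $\varphi_0$-limited thread can simulate $\lfloor\varphi_0^2/(3\sqrt q)\rfloor$ consecutive rounds in one round. It needs at most $1+6B\sqrt q/\varphi_0^2$ rounds in total. Proposition 4.4 then gives $B\ge cP/\sqrt q$. If $3\sqrt q>\varphi_0^2$, the claim follows from Part 2. $\square$

### Proof of Corollary 5.1

We shall round numbers of the form $n/\theta$ with $1\le\theta\le p^2$. These are at least $n/\Delta^2\ge1/2$, so rounding up changes them by a factor of at most 2.

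*Upper bounds.* For Part 1, put $K'=\min\{K,p^{1/3}\}$, $Q=\lceil n/(K')^4\rceil$ and $W=N$. Then $\Phi=O(K')$. Theorem 3.2 gives $O(PK')$ rounds and time $O(nP/(K')^3)$.

For Part 2, take $Q=\lceil n/p^{3/2}\rceil$. Then $\Phi=O(\sqrt p)$, and the time is $O(nP/p)$.

*Lower bounds.* Let the algorithm have time $\tau$, speedup $S=nP/\tau$, and at most $KP$ rounds. It makes at most $p\tau$ evaluations. Part 1 of Theorem 4.5, applied to a serial simulation, gives $S=O(p)$.

For an integer $Q\in[n/p^2,n]$, insert a barrier after every $Q$ evaluations per thread. This produces at most $KP+\tau/Q$ rounds and preserves conflict-freeness. Theorem 4.5 applies with $W=N$, because then $\psi\ge1/p$. It gives
$$
K+\frac1{Sq}\ge c\,q^{-1/k}, \tag{12}
$$
with $k=4$ in general and $k=2$ for conflict-free algorithms.

Let $C_1$ be a large constant. If $(C_1K)^k>p^2$, then $S=O(p)=O(K^{k/2})=O(K^{k-1})$. Otherwise take $Q=\lceil n/(C_1K)^k\rceil$. The right-hand side of (12) is then at least $2K$, so
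$$
S\le\frac1{qK}=O(K^{k-1}).
$$
This proves Parts 1 and 3.

For Part 2, note that $1/p\le W/N\le7/p\le\varphi_0$ when $C$ is large. Proposition 4.4 applies with $\varphi=W/N$, whatever the lengths of the rounds. It gives $B=\Omega(P\sqrt p)$. $\square$

## References

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 71–120.

A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski. 2018. Round compression for parallel matching algorithms. In *STOC*.

A. Das and D. Nagaraj. 2023. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. In *NeurIPS*. arXiv:2305.17558.

A. Devarakonda, K. Fountoulakis, J. Demmel, and M. W. Mahoney. 2016. Avoiding communication in primal and dual block coordinate descent methods. arXiv:1612.04003.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

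R. Gemulla, E. Nijkamp, P. J. Haas, and Y. Sismanis. 2011. Large-scale matrix factorization with distributed stochastic gradient descent. In *KDD*.

K. Kaya, F. Öztoprak, Ş. İ. Birbil, A. T. Cemgil, U. Şimşekli, N. Kuru, H. Koptagel, and M. K. Öztürk. 2015. HAMSI: A parallel incremental optimization algorithm using quadratic approximations for solving partially separable problems. arXiv:1509.01698.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. 2021. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*.

A. W. Marcus, D. A. Spielman, and N. Srivastava. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182, 307–325.

T. Murata and T. Suzuki. 2021. Bias-variance reduced local SGD for less heterogeneous federated learning. In *ICML*. arXiv:2102.03198.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

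F. Niu, B. Recht, C. Ré, and S. J. Wright. 2011. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NIPS*.

X. Pan, M. Lam, S. Tu, D. Papailiopoulos, C. Zhang, M. I. Jordan, K. Ramchandran, C. Ré, and B. Recht. 2016. Cyclades: Conflict-free asynchronous machine learning. In *NIPS*. arXiv:1605.09721.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. 2022. Towards optimal communication complexity in distributed non-convex optimization. In *NeurIPS*.

Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

R. Vogel, A. Bellet, S. Clémençon, O. Jelassi, and G. Papa. 2019. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. 2021. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *COLT*. arXiv:2102.01583.

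B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*. arXiv:1805.10222.
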